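# Monotone Missing Data: The Curse Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone missingness arises when the absence of one measurement forces the absence of another. Without such constraints, identifiability of the full law in a graphical missing data model can be decided in polynomial time, with or without hidden variables. Monotonicity can both create and destroy identifiability, and it has been asked whether a complete criterion exists in its presence. We show that none exists for graphs with hidden variables: identifiability of the full law is undecidable. This holds even if the only monotone constraint is that a visit, missed completely at random, takes all of its measurements with it, and even in graphs whose full law would be identifiable without this constraint. When all variables are binary, the problem is decidable but coNEXP-hard. Both results follow from an exact correspondence between nonidentifiability and the solvability of linear inequalities between unknown functions.

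## 1 Introduction

Measurements are often lost in groups. A participant who misses a clinic visit misses every test scheduled for that visit, and a respondent who skips a section of a questionnaire skips all of its items. Such rules make some missingness patterns impossible. The missing data mechanism is then said to be locally monotone.

Graphical models describe missingness variable by variable (Mohan et al., 2013; Bhattacharya et al., 2020). Their central completeness result concerns the full law, which is the joint distribution of the variables and their response indicators. Nabi et al. (2020) proved that, when every pattern is possible, the full law is identifiable if and only if the graph has no colluding path. Their criterion allows hidden variables and is checked by a graph search.

Tikka and Karvanen (2025) showed that monotonicity breaks both directions of this criterion. Some colluders become harmless, and a new obstruction, the self-censoring path, appears. They observed that their results carry over to graphs with hidden variables. They raised the problem of finding an algorithm or a graphical criterion for the monotone case, and hypothesized that the self-censoring path is the only new obstruction.

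In this paper, we solve this problem in the negative for graphs with hidden variables, the class for which the nonmonotone criterion is complete. From a two-counter machine we construct a graph whose full law is identifiable if and only if the machine runs forever. The graph has no colluding path and no self-censoring path, and its target law is identifiable. Thus the hypothesis fails for this class, and no decidable family of additional obstructions can repair it. Restricting attention to binary variables restores decidability, but provably not a polynomial-time criterion.

The closest hardness result that we know of is by Tikka et al. (2019), who proved that deciding nonidentifiability of a causal effect under context-specific independence is NP-hard. Dörfler et al. (2024) studied the complexity of identification in linear models. Implication between conditional independence statements is undecidable (Li, 2023), but we do not use that result. Recent work on missing data graphs has given rank conditions for categorical colluders (Tikka and Karvanen, 2024), weighting algorithms (Guo and Nabi, 2026) and tools for extending nonidentifiability constructions (Karvanen, 2026). To our knowledge, no undecidability result for the full law has been published.

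Sections 2 and 3 fix the notation and the models, and Section 4 reviews identifiability. Section 5 translates systems of inequalities into graphs. Section 6 contains the undecidability and hardness theorems, and Section 7 discusses their scope. The proofs for Sections 5 and 6 are in Appendices A and B.

## 2 Notations and Definitions

Random variables and vertices are written in upper case and their values in lower case. Bold letters denote collections of variables, and $\oplus$ is addition modulo two. For a vector $x$ and an index set $A$, the corresponding subvector is $x_A$.

An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. Its canonical DAG is obtained by replacing each edge $V\leftrightarrow V'$ with $V\leftarrow U\to V'$, where $U$ is a new hidden variable. A *root* is a vertex with no parents and no bidirected edges. An intermediate vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it.

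## 3 Missing Data Models

A missing data ADMG has fully observed variables $\mathbf O$, partially observed variables $\mathbf X^{(1)}$ and binary response indicators $\mathbf R$. No indicator is a parent of a member of $\mathbf O\cup\mathbf X^{(1)}$. The proxy of $X^{(1)}$ equals $X^{(1)}$ if $R_X=1$ and NA otherwise. Proxies have no children and are left out of the graph. The *target law* is $p(\mathbf O,\mathbf X^{(1)})$, the *full law* is $p(\mathbf O,\mathbf X^{(1)},\mathbf R)$, and the *observed data law* is the distribution of $\mathbf O$, $\mathbf R$ and the proxies.

Following Tikka and Karvanen (2025), some edges between indicators are marked as *monotone* and written $R_Z\xrightarrow{\geq}R_W$. A pattern $\mathbf r$ is *admissible* if $r_Z\ge r_W$ for all such edges.

**Definition 1.** A *model* for a missing data ADMG is a distribution on standard Borel state spaces that factorizes according to the canonical DAG and satisfies two conditions:

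1. Inadmissible patterns have probability zero.
2. For some $\delta>0$, every admissible pattern has $p(\mathbf r\mid\mathbf O,\mathbf X^{(1)})\ge\delta$ almost surely.

A model is *categorical* if all state spaces, including the hidden ones, are finite and the target law is strictly positive.

The second condition is the positivity assumption of Nabi et al. (2020), restricted to admissible patterns. Our constructions use only a simple kind of monotonicity.

**Definition 2.** A missing data ADMG is a *visit graph* if every monotone edge starts at a root, every indicator has at most one monotone parent, and bidirected edges join only indicators.

The monotone edges of a visit graph form disjoint stars. The center of a star records attendance at a visit, and its leaves are the indicators of the measurements taken there.

## 4 Identifiability in Missing Data Models

**Definition 3.** The full law is *identifiable* in a class of models for a graph if any two models in the class with the same observed data law have the same full law. Identifiability of the target law is defined in the same way.

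A *colluding path* is a path between some $X^{(1)}$ and its own indicator $R_X$ on which every intermediate vertex is a collider. Nabi et al. (2020, Section 6) proved that, in a missing data ADMG without monotone edges, the full law is identifiable if and only if there is no colluding path.

A *self-censoring path* has the form $X^{(1)}\to R_1\xrightarrow{\geq}\cdots\xrightarrow{\geq}R_k=R_X$. It prevents identification of $p(X^{(1)})$ (Tikka and Karvanen, 2025, Theorem 6). In the other direction, the same authors showed that the graph

$$X^{(1)}\to Y^{(1)},\qquad X^{(1)}\to R_Y,\qquad R_X\xrightarrow{\geq}R_Y \tag{1}$$

has an identifiable full law despite its colluding path.

Hidden variables add a further effect. An indicator that is forced to zero no longer responds to its hidden parents, so monotonicity acts as an intervention. The interventional distributions that result are part of the full law. They may be seen only in records from which other measurements are missing, and the next section shows that they can then conceal one another.

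## 5 Identifiability as a System of Inequalities

As an example, consider the following graph on four indicators:

$$C\xrightarrow{\geq}L\to N\to V,\qquad V\leftrightarrow L\leftrightarrow N.$$

Let the hidden variables $U_0$ (behind $V\leftrightarrow L$) and $U_1$ (behind $L\leftrightarrow N$) be fair bits. Set $L=C\cdot(U_0\oplus U_1)$ and $N=U_1\oplus L$. If the visit is attended, then $N=U_0$. If it is missed, then $N$ is independent of $U_0$. Hence $V$, which sees both $N$ and $U_0$, can respond to a missed visit although $C$ is not its parent. This is the parity construction that Shpitser and Pearl (2006) used for hedges. We need a version with several visits.

**Definition 4.** A *switch* for an indicator $V$, controlled by a list of root indicators $(C_1,\dots,C_m)$, consists of new indicators $L_1,\dots,L_m,N$ and the edges

$$C_j\xrightarrow{\geq}L_j\to N\quad(1\le j\le m),\qquad N\to V,\qquad V\leftrightarrow L_1\leftrightarrow\cdots\leftrightarrow L_m\leftrightarrow N.$$

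We denote the hidden variables along the bidirected path by $U_0,\dots,U_m$, starting from $V$. Let $\rho_j(\cdot\mid l_{<j})$ be the distribution of $U_0$ given $C_1=\dots=C_m=1$ and $L_i=l_i$ for all $i<j$.

**Lemma 1.**

(a) *In any model, if $c_j$ is the first zero of $(c_1,\dots,c_m)$, then the distribution of $U_0$ given $(\mathbf C,\mathbf L,N)=(c,l,n)$ is $\rho_j(\cdot\mid l_{<j})$. Moreover, for $j<m$,*

$$\rho_j(\cdot\mid l_{<j})=\sum_{l_j}p(l_j\mid l_{<j},\mathbf C=1)\,\rho_{j+1}(\cdot\mid l_{\le j}).\tag{2}$$

(b) *Let the $U_j$ be fair bits, $L_j=C_j\cdot(U_{j-1}\oplus U_j)$ and $N=U_m\oplus L_1\oplus\dots\oplus L_m$. Given $\mathbf C$, the pair $(\mathbf L,N)$ is uniform on its admissible values. The bit $Q=U_0\oplus N$ is zero if $\mathbf C=1$. Otherwise it is a fair bit independent of $(\mathbf L,N)$.*

We now describe what switches will encode.

**Definition 5.** A *system* $\Sigma$ has coordinates $x=(x_1,\dots,x_d)$, a finite set $K$ of symbols with scopes $A_k\subseteq\{1,\dots,d\}$, and a finite nonempty set $E$ of inequalities. An inequality $e$ consists of two lists of symbols, $H_e$ and $J_e$, and a set $Z_e$ of coordinates. The sets $Z_e$ are pairwise disjoint, and $A_k\cap Z_e=\emptyset$ for $k\in H_e$.

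A *solution* on nonempty domains $D_1,\dots,D_d$ assigns to each symbol a bounded real function $v_k(x)$ that depends only on $x_{A_k}$. For every $e$ and $x$, there must be a *witness* $x'$ that agrees with $x$ outside $Z_e$ and satisfies

$$\sum_{k\in H_e}v_k(x)<\sum_{k\in J_e}v_k(x').\tag{3}$$

**Definition 6.** A system is *normal* if:

- all lists are nonempty and have no repetitions;
- every symbol occurs in some $H_e$;
- $K$ is partitioned into classes $K_+$ and $K_-$ so that each $H_e$ lies in one class and $J_e$ in the other.

A *weak solution* consists of bounded nonnegative functions $v_k(x_{A_k})$, not all identically zero, for which a witness exists whenever the left-hand side of (3) is positive.

A normal system $\Sigma$ defines a graph $\mathcal G_\Sigma$. From here on, we omit the superscript $(1)$. The partially observed variables are $X_1,\dots,X_d$, a variable $S$, and a variable $W_{k,e}$ for each pair $(k,e)$ with $k\notin H_e$. We write $\mathbf W_k$ for all the variables $W_{k,e}$ with first index $k$. There are no edges between partially observed variables. The indicators are given in Table 1.

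| Indicator | Monotone parent | Other parents, apart from switches | Switches |
|---|---|---|---|
| $C_e,\ T_e$ for $e\in E$ | none | none | none |
| $R_{X_i}$ | $C_e$ if $i\in Z_e$ | none | none |
| $R_{W_{k,e}}$ | $C_e$ | none | none |
| $Y_k$ for $k\in K$ | none | $\mathbf X_{A_k}$, $\mathbf W_k$, $S$, all $T_e$ | one, whose list has first the $C_e$ with $k\in J_e$ and then the $C_e$ with $k\in H_e$ |
| $R_S$ | none | all $X_i$, $W_{k,e}$ and $Y_k$ | one for each $e$, with list $(C_e,T_e)$ |

*Table 1: The graph $\mathcal G_\Sigma$. Each $C_e$, $T_e$, $Y_k$ and each indicator inside a switch is the response indicator of an additional, isolated partially observed variable.*

**Theorem 1.** *Let $\Sigma$ be a normal system.*

(a) *$\mathcal G_\Sigma$ is a visit graph with no colluding path and no self-censoring path. Its target law is identifiable in the class of all models.*

(b) *If $\Sigma$ has a weak solution on finite domains $D_i$, then two categorical models for $\mathcal G_\Sigma$ have the same observed data law and different full laws. In these models, $X_i$ has state space $D_i$ and every other variable is binary.*

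(c) *If two models for $\mathcal G_\Sigma$ have the same observed data law and different full laws, then $\Sigma$ has a weak solution. If the models are categorical, the domains can be taken to be the state spaces of the $X_i$.*

Intuitively, $v_k$ measures how much two models disagree about $Y_k$ after a missed visit. When only visit $e$ is missed, the parents of $Y_k$ are recorded for $k\in H_e$, but not for $k\in J_e$. A disagreement in the first group goes unnoticed only if a larger one in the second group offsets it. This is inequality (3).

Conversely, whenever (3) holds, the mechanism of $R_S$ can weight the records so that the offset is exact. This mechanism is itself identifiable, because missing visit $T_e$ reveals it without hiding any of the $X_i$ or $W_{k,e}$.

For instance, the system

$$a<b_1+b_2,\qquad b_1<a,\qquad b_2<a$$

has no coordinates and has the weak solution $(a,b_1,b_2)=(3,2,2)$. The full law of its graph is therefore not identifiable, although neither known obstruction is present. If the last two inequalities are replaced by $b_1+b_2<a$, there is no weak solution and the full law is identifiable.

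## 6 Undecidability under Monotonicity

We first remove the restriction to normal systems.

**Lemma 2.** *From any system $\Sigma$, one can compute in polynomial time a normal system $\Sigma^*$ with the same coordinates and the following properties. If $\Sigma$ has a solution on finite domains, then $\Sigma^*$ has a weak solution on those domains. If $\Sigma^*$ has a weak solution on any domains, then $\Sigma$ has a solution on those domains.*

Next, we let a system simulate a computation. A *two-counter machine* has finitely many states and transitions. A transition specifies a source state, a destination state and one operation for each of two nonnegative integer counters. The operations are *keep*, *increment*, *decrement* (allowed only if the counter is positive) and *zero* (allowed only if the counter is zero, which it leaves unchanged). At most one transition is enabled in any configuration.

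The machine starts in state $q_0$ with both counters at zero, and it halts when no transition is enabled. Halting is undecidable, and indeed $\Sigma^0_1$-complete (Minsky, 1967).

**Lemma 3.** *From a two-counter machine $M$, one can compute a system $\Sigma_M$ with six coordinates. If $M$ halts, then $\Sigma_M$ has a solution on finite domains. If $M$ does not halt, then $\Sigma_M$ has no solution on any domains.*

The inequalities force a positive value to grow at least fourfold at every step of the machine. A bounded solution can accommodate this only if the run ends. Combining the two lemmas with Theorem 1 gives the main result.

**Theorem 2.** *From a two-counter machine $M$, one can compute a visit graph $\mathcal G_M$ that has no colluding path, no self-censoring path and an identifiable target law, such that the following hold.*

(a) *If $M$ halts, then the full law is not identifiable, even among categorical models in which all but six variables are binary.*

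(b) *If $M$ does not halt, then the full law is identifiable in the class of all models.*

*Consequently, identifiability of the full law under monotone missingness is undecidable in every class of models that contains the categorical ones. For categorical models, it is $\Pi^0_1$-complete.*

If the monotone edges of $\mathcal G_M$ are turned into ordinary edges, its full law is identifiable for every $M$ by the criterion of Nabi et al. (2020). The undecidability is therefore caused by monotonicity. The theorem also rules out several weaker forms of a solution.

**Corollary 1.** *For categorical models of missing data ADMGs with monotone edges, the following hold.*

(a) *There is no decidable family of graphs such that the full law is nonidentifiable exactly when the graph has a subgraph in the family.*

(b) *No proof system with algorithmically checkable proofs is sound and complete for identifiability of the full law.*

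(c) *No computable function of the graph bounds the number of categories that the partially observed variables need in a nonidentifiability construction.*

(d) *It is undecidable whether monotonicity destroys identifiability of the full law, and also undecidable whether it creates it.*

Part (c) suggests fixing the state spaces. This helps only in principle.

**Theorem 3.** *For categorical models in which all variables are binary, identifiability of the full law is decidable but coNEXP-hard. Hardness holds for visit graphs with no colluding path and no self-censoring path. In particular, the problem is in neither NP nor coNP, and it has no polynomial-time algorithm.*

The last assertion does not rest on any unproved complexity assumption.

## 7 Discussion

We have shown that the completeness theorem for the full law has no counterpart for general ADMGs with monotone edges. Visits that are missed completely at random already suffice to make identifiability depend on an arbitrary computation. Any sound search procedure, such as an extension of do-search (Tikka et al., 2021) to monotone constraints, must therefore miss some identifiable cases.

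The results are worst-case statements, and their scope has limits. The construction uses hidden variables and an unbounded number of visits. It does not address graphs without hidden variables or a single dropout sequence. The nonidentifiable pairs are specially tuned distributions, so the theorems concern identifiability in the usual sense of Definition 3 and not generic or faithful identifiability. Finally, the target law is identifiable in all of our graphs, and the undecidable part is the missingness mechanism.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

(a) Since $C_j$ is a root, $c_j=0$ forces $L_j=0$ for almost all values of the hidden variables. The factor of $L_j$ is the only one that links $U_0,\dots,U_{j-1}$ to $U_j,\dots,U_m$. The joint distribution of $(\mathbf U,\mathbf L,N)$ given $c$ therefore splits into two factors, as in the district factorization of Tian and Pearl (2002).

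The first factor is the distribution of $(U_0,\dots,U_{j-1},L_1,\dots,L_{j-1})$ given $\mathbf C=1$. The second does not involve $U_0,\dots,U_{j-1}$. This proves the first claim, and (2) is the law of total probability.

(b) The vector $(U_0\oplus U_1,\dots,U_{m-1}\oplus U_m,U_m)$ is uniform, which gives the distribution of $(\mathbf L,N)$. If $\mathbf C=1$, the sum defining $N$ telescopes to $U_0$. If $c_j=0$, flipping $U_0,\dots,U_{j-1}$ preserves $(\mathbf L,N)$ and flips $Q$. ∎

### A.2 Factorization and identifiable factors

Let $\mathbf B$ be the vector of all indicators except the $Y_k$ and $R_S$. A value $b$ of $\mathbf B$ includes values $c$ and $t$ of the $C_e$ and the $T_e$. Put $\Gamma(b)=\{e:c_e=0\}$. The isolated variables are independent of everything else, so we leave them out of the formulas.

The vector $\mathbf B$ and the hidden variables are jointly independent of $(\mathbf X,\mathbf W,S)$. Given $\mathbf B$, the hidden variables of distinct switches are independent, and the variable $U_0$ of each switch depends on $b$ only through that switch and its controlling list. Integrating out the hidden variables gives

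$$p(x,w,s,b,y,r_S)=p(x)\,p(w)\,p(s)\,p(b)\prod_{k\in K}\pi_k(y_k\mid b,x,w_k,s)\;\psi(r_S\mid b,x,w,y).\tag{4}$$

Here $\pi_k$ is the conditional probability of $y_k$ given its parents, averaged over $U_0$ of its switch given $b$. Likewise, $\psi$ is the conditional probability of $r_S$, averaged over the variables $U_0$ of all of its switches. By positivity, every product of some of the factors $\pi_k$ and $\psi$ in (4) is at least $\delta$ for admissible $b$.

The factor $\pi_k$ depends on $x$ only through $x_{A_k}$. We write it as $\pi_{k,\circ}$ if the list of $Y_k$ has no zero, and as $\pi_{k,e}$ if $C_e$ is the first zero in the list. By Lemma 1(a), each of these functions depends on $b$ only through $t$ and the values $(l,n)$ in the switch of $Y_k$. Equation (2) gives two mixture properties. In both, the weights are determined by the distribution of $\mathbf B$.

**(M1)** If $C_e$ precedes $C_{e'}$ in the list of $Y_k$, every value of $\pi_{k,e}$ is a convex combination of values of $\pi_{k,e'}$ with the same $(y_k,n,t,x,w_k,s)$.

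**(M2)** Every value of $\psi$ is a convex combination of values of $\psi$ with the same $(r_S,x,w,y)$ and with $\Gamma(b)=\emptyset$.

For (M2), apply (2) with $j=1$ to the switch with list $(C_e,T_e)$, for each $e\in\Gamma(b)$. This expresses the distribution of $U_0$ under $c_e=0$ as a mixture of its distributions under $(c_e,t_e)=(1,0)$.

We claim that **all factors in (4) other than the $\pi_{k,e}$ are identifiable.**

The vector $\mathbf B$ is observed. Every partially observed variable other than $S$ is independent of its own indicator, so its distribution is identifiable.

Now take $b$ with $\Gamma(b)=\emptyset$ in which all $R_{X_i}$ and $R_{W_{k,e}}$ equal one. Then $\psi(r_S\mid b,x,w,y)$ is a conditional probability between recorded quantities, because it does not depend on $s$. Since $\psi$ does not depend on the values of $R_{X_i}$ and $R_{W_{k,e}}$, (M2) identifies it everywhere.

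For the same $b$ and $r_S=1$, the left-hand side of (4) is observed. Dividing by the known factors identifies $p(s)\prod_k\pi_{k,\circ}$. Summing over $y$ gives $p(s)$, and hence each $\pi_{k,\circ}$. This proves the claim.

### A.3 Proof of Theorem 1(a)

The graph is a visit graph by construction, since the sets $Z_e$ are disjoint. Its partially observed variables are mutually independent, and Section A.2 identifies each of their distributions. Thus the target law is identifiable.

Only the $Y_k$ and $R_S$ have partially observed parents. No monotone edge leaves them, and no variable is a parent of its own indicator. Hence there is no self-censoring path.

An isolated variable lies on no path. The only possible neighbor of $R_{X_i}$ or $R_{W_{k,e}}$ is a root indicator, which cannot be a collider. Finally, $R_S$ has no children, and $S$ has no incoming arrowheads. A colluding path from $R_S$ would therefore follow bidirected edges to a child of $S$. But these edges stay within $R_S$ and its switches, where $S$ has no child. ∎

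### A.4 Proof of Theorem 1(b)

Let $v$ be a weak solution on finite domains. Rescale it so that $\tanh(v_k/2)<1/2$ everywhere. We construct two models, $p_+$ and $p_-$, that differ only in the mechanisms of the $Y_k$.

**The models.** Let $X_i$ be uniform on $D_i$, and let $S$, the $W_{k,e}$ and the isolated variables be uniform on $\{-1,1\}$. Write $\bar w_k$ for the product of the entries of $w_k$, with the empty product equal to one. Let $C_e$, $T_e$, $R_{X_i}$ and $R_{W_{k,e}}$ be fair bits unless they are forced to zero.

Parametrize all switches as in Lemma 1(b). Denote the bit $Q$ in the switch of $Y_k$ by $Q_k$, and the bit $Q$ in the switch with list $(C_e,T_e)$ by $Q_e$. Define

$$p_\pm(Y_k=1\mid\text{parents})=\tfrac12\pm Q_k\,\mathbb 1[t=1]\,s\,\bar w_k\tanh(v_k(x)/2),$$

$$p_\pm(R_S=1\mid\text{parents})=\vartheta(\{e:Q_e=1\},x,w,y),$$

where $t=1$ means that all $t_e$ equal one. The function $\vartheta$ takes values in $(0,1)$ and is chosen below. Both models satisfy Definition 1 and are categorical.

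If $t\neq1$ or $\Gamma(b)=\emptyset$, the two full laws agree at $b$. Suppose that $t=1$ and $\Gamma(b)=\Gamma\neq\emptyset$, and put $K(\Gamma)=\bigcup_{e\in\Gamma}(H_e\cup J_e)$. By Lemma 1(b), $\pi_k^\pm=1/2$ for $k\notin K(\Gamma)$, and

$$\pi_k^\pm=\tfrac12\bigl(1\pm s(2y_k-1)\bar w_k\tanh(v_k(x)/2)\bigr)\quad\text{for }k\in K(\Gamma).$$

The same lemma gives

$$\psi(1\mid b,x,w,y)=2^{-|\Gamma|}\sum_{\Gamma'\subseteq\Gamma}\vartheta(\Gamma',x,w,y).$$

Changing the sign of $s$ exchanges $\pi_k^+$ and $\pi_k^-$. We can therefore write

$$\prod_k\pi_k^+-\prod_k\pi_k^-=s\,\Delta_\Gamma(x,w,y).$$

Taking the logarithm of the ratio of the two products shows that $\Delta_\Gamma$ has the same sign as

$$\Lambda(x,w,y)=\sum_{k\in K(\Gamma)}(2y_k-1)\,\bar w_k\,v_k(x).$$

**Signs on fibers.** A *$\Gamma$-fiber* is a set of triples $(x,w,y)$ obtained by fixing all entries except the $x_i$ with $i\in\bigcup_{e\in\Gamma}Z_e$ and the $w_{k,e}$ with $e\in\Gamma$. These are the entries that the missed visits force to be missing.

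We claim that on each $\Gamma$-fiber, $\Lambda$ either vanishes identically or takes both signs. This is the balance condition from the theory of sign-solvability (Klee et al., 1984).

Let $I=\bigcap_{e\in\Gamma}H_e$. The terms of $\Lambda$ with $k\in I$ are constant on the fiber, and their sum has absolute value at most $h=\sum_{k\in I}v_k(x)$. For $k\notin I$, the signs $\bar w_k$ can be chosen freely and independently within the fiber.

If $h=0$, flipping all of these signs negates $\Lambda$, and the claim follows. If $h>0$, choose $e\in\Gamma$. Since $I\subseteq H_e$, the left-hand side of (3) is at least $h$, so there is a witness $x'$ within the fiber. Since $J_e\subseteq K(\Gamma)\setminus I$, we get

$$\sum_{k\in K(\Gamma)\setminus I}v_k(x')>h.$$

The free signs can then make $\Lambda$ positive or negative. This proves the claim.

**The choice of $\vartheta$.** Start with $\vartheta(\emptyset,\cdot)=1$, and treat the nonempty sets $\Gamma$ in order of increasing size. On each $\Gamma$-fiber $F$, choose positive values $\vartheta(\Gamma,\cdot)$ such that

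$$\sum_F\Delta_\Gamma\,\vartheta(\Gamma,\cdot)=-\sum_F\Delta_\Gamma\sum_{\Gamma'\subsetneq\Gamma}\vartheta(\Gamma',\cdot).\tag{5}$$

If $\Delta_\Gamma$ vanishes on $F$, any choice works. Otherwise $\Delta_\Gamma$ takes both signs, so the left-hand side ranges over all real numbers as the positive values vary. Finally, multiply all values of $\vartheta$ by one small constant to put them in $(0,1)$. This preserves (5).

**Comparison.** For $b$ as above, (4) shows that $p_+-p_-$ equals

$$s\,\Delta_\Gamma(x,w,y)\,\psi(r_S\mid b,x,w,y)$$

times a positive constant that depends only on $b$. If $r_S=0$, then $S$ is missing, and the sum over $s$ is zero. If $r_S=1$, summing over the missing entries means summing over a disjoint union of $\Gamma$-fibers, and each fiber contributes zero by (5). The observed data laws are therefore equal.

To see that the full laws differ, choose $k$ and $x$ with $v_k(x)>0$, and choose $e$ with $k\in H_e$. For $\Gamma=\{e\}$ and all entries of $w$ and $y$ equal to one, we have $\Lambda>0$, and hence $\Delta_\Gamma>0$. ∎

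### A.5 Proof of Theorem 1(c)

Let $p$ and $p'$ have the same observed data law and different full laws. Let $\delta$ be a positivity constant for both. We first assume that the models are categorical.

By Section A.2, the models share all factors of (4) except the $\pi_{k,e}$. Fix values of $t$ and $s$ at which some $\pi_{k,e}$ differs from $\pi'_{k,e}$. For $k\in H_e\cup J_e$, define

$$\lambda_{k,e}=\log\frac{\pi_{k,e}}{\pi'_{k,e}},\qquad v_{k,e}(x)=\max_{y_k,\,l,\,n,\,w_k}(\pm\lambda_{k,e})\quad\text{for }k\in K_\pm,$$

where $(l,n)$ are the admissible values in the switch of $Y_k$. Both kernels sum to one over $y_k$. Hence $0\le v_{k,e}\le\log(1/\delta)$, and $v_{k,e}(x)=0$ if and only if the kernels agree at $x$.

The weights in (M1) are the same in both models. A ratio of two such convex combinations lies between the smallest and the largest ratio of their terms. Thus $v_{k,e}\le v_{k,e'}$ whenever $C_e$ precedes $C_{e'}$ in the list of $Y_k$.

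Define $v_k=v_{k,e}$ for the first $C_e$ in this list with $k\in H_e$. By the order of the list in Table 1,

$$v_{k,e}\le v_k\quad\text{if }k\in J_e,\qquad v_k\le v_{k,e}\quad\text{if }k\in H_e.\tag{6}$$

**The key implication.** Fix $e$ and $x$, and put $h=\sum_{k\in H_e}v_{k,e}(x)$. We show that

$$h>0\ \Longrightarrow\ \sum_{k\in J_e}v_{k,e}(x')>h\ \text{ for some }x'\text{ that agrees with }x\text{ outside }Z_e.\tag{7}$$

Exchanging $p$ and $p'$ exchanges the roles of the two classes, so we may assume that $H_e\subseteq K_+$ and $J_e\subseteq K_-$. Suppose that there is no such $x'$.

Consider records with $\Gamma(b)=\{e\}$, $R_S=1$ and the fixed values of $t$, $s$ and $x$ outside $Z_e$, in which $R_{X_i}$ and $R_{W_{k,e'}}$ are zero only when forced. The missing entries are $\mathbf X_{Z_e}$ and the $W_{k,e}$ with $k\notin H_e$. Let $\mu$ be their distribution. The kernels $\pi_{k,e}$ with $k\in H_e$ do not involve these entries. Put

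$$P=\prod_{k\in J_e}\pi_{k,e},\qquad P'=\prod_{k\in J_e}\pi'_{k,e},\qquad \omega=\psi(1\mid b,x,w,y)\prod_{k\notin H_e\cup J_e}\pi_{k,\circ}.$$

The weight $\omega$ is common to both models and lies in $[\delta,1]$. Equality of the observed data laws gives

$$\exp\Bigl(\sum_{k\in H_e}\lambda_{k,e}\Bigr)=\frac{\int\omega P'\,d\mu}{\int\omega P\,d\mu}.$$

The absence of a witness implies $P'\le\exp(h)P$ for all values of the missing entries and of $y$. As the denominator above is at most one, we obtain

$$\exp(h)-\exp\Bigl(\sum_{k\in H_e}\lambda_{k,e}\Bigr)\ \ge\ \delta\int\bigl(\exp(h)P-P'\bigr)\,d\mu.$$

Now sum over $(y_k)_{k\in J_e}$. The left-hand side does not depend on these values, while $P$ and $P'$ each sum to one. Therefore

$$2^{|J_e|}\Bigl[\exp(h)-\exp\Bigl(\sum_{k\in H_e}\lambda_{k,e}\Bigr)\Bigr]\ \ge\ \delta\,(\exp(h)-1).\tag{8}$$

The arguments $(y_k,l,n,w_k)$ of distinct $k\in H_e$ are recorded and can be chosen independently. Choosing each to maximize $\lambda_{k,e}$ makes the left-hand side of (8) zero. Thus $h=0$, which proves (7).

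**The weak solution.** By (6) and (7), the functions $v_k$ have a witness whenever the left-hand side of (3) is positive. It remains to show that they are not all zero. By the choice of $t$ and $s$, some $v_{k,e}(x)$ is positive. If $k\in J_e$, then $v_k(x)>0$ by (6). If $k\in H_e$, then (7) gives $j\in J_e$ and $x'$ with $v_{j,e}(x')>0$, so $v_j(x')>0$. This completes the categorical case.

**General state spaces.** The identities of Section A.2 hold almost everywhere with respect to the common target law. Choose $t$ and $s$ so that these identities and the observed data equations hold for almost all $(x,w)$, and so that some $\pi_{k,e}$ and $\pi'_{k,e}$ differ on a set of positive measure. This is possible by Fubini's theorem. Replace the maximum over $w_k$ by the essential supremum.

If the witnesses in (7) form a null set, then $P'\le\exp(h)P$ almost everywhere, and (8) holds for almost all recorded values of $w$. Its right-hand side does not depend on them. Approaching the essential suprema again gives $h=0$.

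We thus obtain bounded measurable functions $v_k\ge0$ that are not all zero almost everywhere. For almost every $x$ at which the left-hand side of (3) is positive, the witnesses have positive probability under the distribution of $\mathbf X_{Z_e}$.

To remove the null sets, draw independent copies $x^1,x^2,\dots$ of $\mathbf X$. Take $D_i=\mathbb N$, and evaluate the functions at $(m_1,\dots,m_d)$ using the point $(x_1^{m_1},\dots,x_d^{m_d})$. The $X_i$ are independent, so each of these countably many points has the distribution of $\mathbf X$. Almost surely, none of them is exceptional and some $v_k$ is positive at one of them. Given the coordinates outside $Z_e$, the vectors $x^m_{Z_e}$ are independent copies of $\mathbf X_{Z_e}$, so they almost surely contain every required witness. Almost every draw therefore gives a weak solution. ∎

## B Proofs for Section 6

We write "$\exists Z_e$" before an inequality when $Z_e$ is nonempty. Integer coefficients stand for repetitions in a list, and $0$ stands for the empty list. A *constant* is a symbol with empty scope.

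### B.1 Proof of Lemma 2

Add a constant $f_0$, and use it to pad the two lists of each inequality to the same positive length. A solution of $\Sigma$ solves the padded system with $f_0=0$. Conversely, subtracting $f_0$ from all functions of a solution of the padded system gives a solution of $\Sigma$. Put all symbols of the padded system in $K_+$.

Replace each padded inequality $\exists Z:\sum_i f_i<\sum_i g_i$ by

$$f_i<a_i,\qquad b_i<b_i',\qquad b_i'<g_i\quad\text{for all }i,\qquad\qquad\exists Z:\ \sum_i a_i<\sum_i b_i.\tag{9}$$

Here $a_i,b_i'\in K_-$ and $b_i\in K_+$ are new symbols for each occurrence. The scope of $a_i$ is that of $f_i$, and the scope of $b_i$ and $b_i'$ is that of $g_i$. Call all symbols introduced so far *ordinary*.

For each of the two classes, add two constants $u_1,u_2$ to the opposite class, which we call its *anchors*. For every ordinary symbol $f$ of the class, impose

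$$u_1<f,\qquad u_2<f,\qquad f<u_1+u_2.\tag{10}$$

The resulting system $\Sigma^*$ is normal and has polynomial size.

Suppose that $\Sigma$ has a solution on finite domains. Solutions of the padded system are preserved by $f\mapsto1+\eta f$ for $\eta>0$, so we may assume that all values lie in $(0.9,1.1)$. Set $a_i=f_i+\gamma$, $b_i'=g_i-\gamma$ and $b_i=g_i-2\gamma$, and set all anchors to $0.6$. There are finitely many strict inequalities to preserve, so a small $\gamma>0$ gives a weak solution of $\Sigma^*$.

Conversely, take a weak solution of $\Sigma^*$. If an ordinary symbol is positive somewhere, then (10) makes one of the anchors of its class positive. If an anchor is positive, then (10) makes every ordinary symbol of the corresponding class positive everywhere. Hence, in at least one class, all ordinary symbols are positive everywhere.

The inequalities $b_i<b_i'$ and $b_i'<g_i$ transfer positivity to the other class, whichever class we started with. All ordinary symbols are thus positive everywhere, so (9) holds at every point. Chaining these inequalities gives a solution of the padded system. ∎

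### B.2 Proof of Lemma 3

For each counter $i\in\{1,2\}$, take three coordinates $\xi_i,\eta_i',\eta_i''$, and write $\eta_i=(\eta_i',\eta_i'')$. The symbols are

$$\mathrm{zero}_i(\eta_i),\qquad \mathrm{eq}_i(\xi_i,\eta_i),\qquad \mathrm{suc}_i(\xi_i,\eta_i),\qquad f_q(\xi_1,\xi_2),\qquad g_\tau(\eta_1,\eta_2),$$

where $q$ ranges over the states and $\tau$ over the transitions. Define $\alpha_{\tau i}$ and $\beta_{\tau i}$ by the operation of $\tau$ on counter $i$:

| | keep | increment | decrement | zero |
|---|---|---|---|---|
| $\alpha_{\tau i}$ | $\mathrm{eq}_i$ | $\mathrm{suc}_i$ | $\mathrm{eq}_i$ | $\mathrm{eq}_i+\mathrm{zero}_i$ |
| $\beta_{\tau i}$ | $\mathrm{eq}_i$ | $\mathrm{eq}_i$ | $\mathrm{suc}_i$ | $\mathrm{eq}_i$ |

For $i=1,2$ and every transition $\tau$ from $q$ to $q'$, the system $\Sigma_M$ contains

$$\exists\eta_i':\ 0<\mathrm{zero}_i,\qquad\exists\xi_i:\ 0<\mathrm{eq}_i,\qquad\exists\eta_i'':\ 0<\mathrm{suc}_i,\tag{11}$$

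$$2(\mathrm{zero}_1+\mathrm{eq}_1+\mathrm{zero}_2+\mathrm{eq}_2)<f_{q_0},\tag{12}$$

$$2(f_q+\alpha_{\tau1}+\alpha_{\tau2})<g_\tau,\tag{13}$$

$$2(g_\tau+\beta_{\tau1}+\beta_{\tau2})<f_{q'}.\tag{14}$$

Each coordinate is quantified in exactly one inequality, as Definition 5 allows.

**A solution implies halting.** Using (11), choose $\eta_i^0,\xi_i^0,\eta_i^1,\xi_i^1,\dots$ in turn so that

$$\mathrm{zero}_i(\eta_i^0)>0,\qquad\mathrm{eq}_i(\xi_i^m,\eta_i^m)>0,\qquad\mathrm{suc}_i(\xi_i^m,\eta_i^{m+1})>0\quad\text{for all }m\ge0.$$

These elements need not be distinct. Assign to a configuration $(q,m_1,m_2)$ the value $f_q(\xi_1^{m_1},\xi_2^{m_2})$. By (12), the initial configuration has a positive value.

Suppose that $\tau$ leads from $(q,m_1,m_2)$ to $(q',m_1',m_2')$, and put $\eta_i=\eta_i^{\max(m_i,m_i')}$. By the table, $\alpha_{\tau i}$ is positive at $(\xi_i^{m_i},\eta_i)$ and $\beta_{\tau i}$ is positive at $(\xi_i^{m_i'},\eta_i)$. By (13) and (14), the new value is more than four times the old one. The functions are bounded, so the run is finite.

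**Halting implies a finite solution.** Number the configurations of the run by $j=0,\dots,j^*$. They are distinct, because the machine is deterministic and halts. Choose $m^*$ larger than every counter value in the run, and let all domains be $\{0,\dots,m^*\}$. Identify $\eta_i$ with the number $\eta_i'+\eta_i''$ modulo $m^*+1$. Either of its two coordinates can then set it to any value.

Define the following positive values:

- $\mathrm{zero}_i=1$ if $\eta_i=0$.
- $\mathrm{eq}_i=1$ if $\eta_i=\xi_i$.
- $\mathrm{suc}_i=1$ if $\eta_i=\min(\xi_i+1,m^*)$.
- $f_q(\xi)=10^{2j+1}$ if $(q,\xi)$ is configuration $j$.
- $g_\tau(\eta)=10^{2j+2}$ if configuration $j$ is $(q,\xi)$, the source of $\tau$ is $q$, and all symbols in $\alpha_{\tau1}$ and $\alpha_{\tau2}$ equal one at $(\xi,\eta)$.

The last rule is unambiguous. Indeed, $\xi_i<m^*$ along the run, so $\tau$ and $\eta$ determine $(q,\xi)$ and hence $j$. Set all remaining values to $-\Omega$, where $\Omega>2(10^{2j^*+2}+4)$.

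The inequalities (11) hold. In (12)–(14), if a symbol on the left equals $-\Omega$, then the left-hand side is below $-\Omega$ and the inequality holds. Suppose instead that all symbols on the left are positive.

- In (12), we have $\xi=(0,0)$, and the inequality reads $8<10$.
- In (13), the left-hand side is at most $2(10^{2j+1}+4)$, and the right-hand side is $10^{2j+2}$ by definition.
- In (14), positivity of $g_\tau(\eta)$ specifies a configuration $j$. Together with positivity of the $\beta_{\tau i}$, it shows that $\tau$ is enabled there and leads to $(q',\xi)$. In particular, a decrement is possible, because $\eta_i<m^*$ and $\mathrm{suc}_i(\xi_i,\eta_i)=1$ imply $\eta_i=\xi_i+1$. By determinism, $(q',\xi)$ is configuration $j+1$. The inequality reads $2(10^{2j+2}+2)<10^{2j+3}$. ∎

### B.3 Proof of Theorem 2

Let $\mathcal G_M$ be the graph of the normal system $\Sigma_M^*$. Its structural properties follow from Theorem 1(a). If $M$ halts, then Lemmas 3 and 2 give a weak solution on finite domains, and Theorem 1(b) gives part (a). If $M$ does not halt, the same lemmas show that there is no weak solution on any domains, and Theorem 1(c) gives part (b).

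This proves undecidability and $\Pi^0_1$-hardness. For membership in $\Pi^0_1$, fix finite state spaces for all variables, including the hidden ones. The existence of two categorical models with equal observed data laws and different full laws is then an existential sentence over the real field. Such sentences are decidable (Tarski, 1951). Enumerating the state spaces shows that nonidentifiability among categorical models is recursively enumerable. ∎

### B.4 Proof of Corollary 1

(a) A graph has finitely many subgraphs, so such a family would give a decision procedure.

(b) Such a proof system would make identifiability recursively enumerable. Its complement is recursively enumerable by Section B.3, so it would be decidable.

(c) By Theorem 1(c) and Lemma 2, such a bound would give a computable bound on the domains needed to solve $\Sigma_M$ when $M$ halts. On given finite domains, solvability is a finite disjunction of linear feasibility problems. Halting would therefore be decidable.

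(d) Without monotonicity, the full law of $\mathcal G_M$ is identifiable. Thus monotonicity destroys identifiability exactly when $M$ halts.

Now take the disjoint union of $\mathcal G_M$ and the graph (1). Its full law and its observed data law are products, so the full law is identifiable exactly when it is identifiable in both components. Without monotonicity, the colluder in (1) prevents this (Bhattacharya et al., 2020). With monotonicity, it holds exactly when $M$ does not halt. ∎

### B.5 Proof of Theorem 3

Decidability follows as in Section B.3. For hardness, we use dependency quantified Boolean formulas. Such a formula has universal variables, existential variables that may each depend on a specified set of universal variables, and a Boolean matrix. It is true if some functions with these dependencies satisfy the matrix for every universal assignment.

Deciding truth is NEXP-complete (Peterson et al., 2001). We may assume that the matrix is a conjunction of three-literal clauses, by introducing for each gate an existential variable that depends on all universal variables. We construct a system that has a solution on binary domains exactly when the formula is true.

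**Bits.** A *bit* consists of three new coordinates $z_1,z_2,z_3$, two symbols $u_0,u_1$ with these coordinates as their scope, and the inequalities

$$\exists z_1:\ 0<u_0,\qquad\exists z_2:\ 0<u_1,\qquad u_0+u_1<0.$$

Consider a solution on binary domains, and fix $z_3$. Among the four values of $(z_1,z_2)$, at least two make $u_0$ positive, at least two make $u_1$ positive, and none makes both positive. Exactly one of the symbols is therefore positive at every point. We call its index the *value* of the bit, and both values occur.

**The system.** Introduce a bit for each universal variable. Its symbols $u_0$ and $u_1$ represent the negative and the positive literal. For each existential variable, introduce symbols $f_0,f_1$ for its negative and positive literals, and impose $f_0+f_1<0$. Their scope consists of the coordinates of the bits on which the variable may depend.

For each clause, with literal symbols $\ell_1,\ell_2,\ell_3$, introduce two more bits $u$ and $u'$ with third coordinates $z_3$ and $z_3'$. Introduce also a symbol $g$ whose scope contains all coordinates. Impose

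$$\exists z_3,z_3':\ 0<g,\qquad g+u_0<\ell_1,\qquad g+u_1+u_0'<\ell_2,\qquad g+u_1+u_1'<\ell_3.\tag{15}$$

No coordinate is quantified twice. The values of the two bits *select* one of the last three inequalities, namely the one whose bit symbols are all positive.

**A binary solution implies truth.** For each universal variable and each truth value, fix a point at which its bit has that value. Make an existential variable true exactly when its symbol $f_1$ is positive at the corresponding points. These functions respect the dependencies, and every literal with a positive symbol is true.

For any universal assignment and any clause, take a witness for the first inequality of (15). The selected inequality makes some $\ell_j$ positive. Since $\ell_j$ does not depend on $z_3$ or $z_3'$, the clause is satisfied.

**Truth implies a binary solution.** Give each bit the value $z_1\oplus z_2\oplus z_3$, and evaluate the existential variables by functions that satisfy the formula. Let a literal symbol equal $4$ if the literal is true and $-5$ otherwise. For a clause bit, let the symbol indexed by its value equal $1$ and the other equal $-10$. Let $g=1$ if the selected literal is true and $g=-10$ otherwise.

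The bit inequalities and $f_0+f_1<0$ hold. The coordinates $z_3,z_3'$ can select any literal, so the first inequality of (15) holds. In the selected inequality, the left-hand side is at most $3$ if the literal is true and at most $-8$ otherwise. In the other two, it is at most $-8$. All inequalities therefore hold.

**Conclusion.** Apply Lemma 2 and Theorem 1. The resulting graph is computable in polynomial time. Its full law is nonidentifiable among binary categorical models exactly when the formula is true. Hence identifiability is coNEXP-hard.

If identifiability were in coNP, then $\mathrm{NEXP}\subseteq\mathrm{NP}$. If it were in NP, then $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$, so $\mathrm{NP}=\mathrm{coNP}$ and again $\mathrm{NEXP}\subseteq\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem (Seiferas et al., 1978). ∎
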